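\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\m{\mathcal}
\def\ra{\rightarrow}
\def\cp{\preccurlyeq}
\def\dec{\mathrm{dec}}

\title{The Limit Assumption in Intuitionistic PUC-Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the models of intuitionistic PUC-Logic so that knowledge about the worlds inside the neighbourhoods may grow, while the order of the neighbourhoods stays fixed. Over these models Lewis' Limit Assumption, taken as the well-ordering of the neighbourhoods, has a characteristic axiom: the double negation of CONNEX. We then show that the sentences valid under the assumption form a $\Pi^1_2$-complete set, although the language has no variables. We also determine which infinite ordinals are the least order type needed to refute a sentence. Their supremum is $\delta^1_2$.
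\end{abstract}

\section*{Introduction}

A speaker may know how to measure the distance to other possibilities and still not know what happens in them. Consider this exchange:

\begin{itemize}
\item[--] (Clara) Could you more easily have caught the bus or the train?
\item[--] (Davi) The bus, as far as I know. Leaving ten minutes earlier would have been enough.
\end{itemize}

\noindent Later Davi learns that five minutes would have been enough for the train, and then that two would have been enough for the bus. His notion of similarity never changes. If the distances can decrease without end, he may revise his answer forever.

The Limit Assumption forbids such a descent. Lewis \cite[Section 6.1]{Lewis} observed that it has no characteristic axiom: it does not change the valid sentences. We ask whether this remains true when knowledge grows.

The question arises from iPUC-Logic, introduced by Fernandes, Haeusler and Pereira \cite{iPUC}. They obtain Lewis' axiom CONNEX from the total order of the sets of \emph{testimonials}, and they add a twin rule for the sets of \emph{believers}. In their models these sets cannot change as knowledge grows. We allow them to change. What is left of the first rule, under double negation, turns out to be exactly the Limit Assumption (theorem \ref{characteristic}). The logic of that assumption is $\Pi^1_2$-complete, so no effective deduction system is sound and complete for it (theorem \ref{complexity}).

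Related effects are known for classical conditional logic with first-order quantifiers. There well-foundedness changes the valid formulas \cite{FHK}, and Stalnaker's selection function semantics has no recursive axiomatization \cite{KWW}. Our language is propositional. The intuitionistic conditional logics reviewed in \cite{DG} are based on selection functions and do not consider order types of neighbourhoods. From \cite{iPUC,PUC} we take the language and the satisfaction clauses. None of their theorems is used.

\begin{definition}
The \emph{sentences} $\alpha$, evaluated at worlds, and the \emph{w-sentences} $\theta$, evaluated at neighbourhoods, are given by
\begin{align*}
\alpha &::= p \mid \bot \mid \alpha\wedge\alpha \mid \alpha\vee\alpha \mid \alpha\ra\alpha \mid \theta^{\circledast} \mid \theta^{\circledcirc},\\
\theta &::= \bot \mid \theta\wedge\theta \mid \theta\vee\theta \mid \theta\ra\theta \mid \alpha^{\ast} \mid \alpha^{\bullet}.
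\end{align*}
Negation is implication of $\bot$, and successive labels are separated by commas. A sentence is \emph{flat} if it is built by connectives from sentences $\theta^{\circledast}$ and $\theta^{\circledcirc}$, where each $\theta$ is built by connectives from w-sentences $p^{\bullet}$ with $p$ atomic.
\end{definition}

\begin{definition}\label{model}
A \emph{model} has a non-empty set $\m W$ of worlds, a reflexive and transitive accessibility relation $\Yright$, and for each atom a set $\m V(p)\subseteq\m W$ closed under accessibility. We put $\m A(u)=\{v: u\Yright v\}$.

Each world $u$ has a linear order $L_u$, its \emph{scale}, and non-empty neighbourhoods $N(u,r)\subseteq\m W$ that increase strictly with $r\in L_u$. They form the nested system $\$(u)$. If $u\Yright v$, we require that $L_u=L_v$ and that, for each $r\in L_u$:
\begin{itemize}
\item[--] every world of $N(u,r)$ has access to some world of $N(v,r)$;
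\item[--] every world of $N(v,r)$ is accessible from some world of $N(u,r)$.
\end{itemize}
\end{definition}

The last two conditions are those of the Egli--Milner order \cite{Plotkin}. Three kinds of model will matter.
\begin{itemize}
\item[--] A model is \emph{classical} if $\Yright$ is the identity.
\item[--] A model is \emph{static} if $u\Yright v$ implies $N(u,r)=N(v,r)$. These are the models of \cite{iPUC}.
\item[--] In a \emph{product} model, $\m W=K\times\m D$ for a preorder $K$ of states of knowledge and a set $\m D$ of possibilities. Here $(k,d)\Yright(k',d')$ iff $k\le k'$ and $d=d'$. The scale of $(k,d)$ depends only on $d$, and $N((k,d),r)=\{k\}\times N_0(d,r)$ for sets $N_0(d,r)\subseteq\m D$.
\end{itemize}
Product models describe Davi's situation. The possibilities and their proximity are fixed, and only the valuation grows. All the countermodels behind our lower bounds are of this kind.

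\begin{definition}
The relation of \emph{satisfaction} is given by:
\begin{enumerate}
\item $u\models p$ iff $u\in\m V(p)$; $\bot$ never holds; $\wedge$ and $\vee$ are evaluated pointwise;
\item $u\models\alpha\ra\beta$ iff every $v\in\m A(u)$ with $v\models\alpha$ has $v\models\beta$;
\item $u,r\models\theta\ra\eta$ iff every $v\in\m A(u)$ with $v,r\models\theta$ has $v,r\models\eta$;
\item $u\models\theta^{\circledast}$ ($u\models\theta^{\circledcirc}$) iff $u,r\models\theta$ for every (some) $r\in L_u$;
\item $u,r\models\alpha^{\ast}$ ($u,r\models\alpha^{\bullet}$) iff $w\models\alpha$ for every (some) $w\in N(u,r)$.
\end{enumerate}
A sentence is \emph{valid over} a linear order $L$ if it holds, in every model, at every world with scale $L$.
\end{definition}

An induction shows that satisfaction persists along $\Yright$. The two conditions of definition \ref{model} give the cases of $\bullet$ and $\ast$.

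\begin{definition}
A model satisfies the \emph{Limit Assumption} if all its scales are well-ordered. If $\alpha$ fails in such a model, the \emph{rank} of $\alpha$ is the least ordinal $\lambda$ such that $\alpha$ fails in a model whose scales are all well-orders of type at most $\lambda$.
\end{definition}

This is the assumption for all propositions: every set of worlds that meets a neighbourhood of $\$(u)$ meets a smallest one. Indeed, if $N_1\supsetneq N_2\supsetneq\cdots$, a set with one world from each $N_i\setminus N_{i+1}$ violates that condition. The weaker assumption for definable propositions only is a first-order schema, and our results do not concern it.

\section{A Characteristic Axiom}

We first check that the question has a trivial answer in static models, and hence in classical ones.

\begin{lemma}\label{static}
In a static model, a sentence $\theta^{\circledast}$ or $\theta^{\circledcirc}$ has the same truth value at all worlds of $\m A(u)$. A sentence that fails in a static model fails in a static model with the same accessibility relation and finite scales.
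\end{lemma}

\begin{proof}
By induction on $\theta$, whether $u,r\models\theta$ depends only on the set $N(u,r)$. This gives the first claim.

Given $\alpha$, divide each system $\$(u)$ into finitely many classes, according to which w-subsentences of $\alpha$ hold. Keep one neighbourhood from each class, with the same choice for equal systems. The result is a static model. By induction, the subsentences of $\alpha$ keep their values at all worlds, and its w-subsentences keep their values at the remaining neighbourhoods.
\end{proof}

\begin{definition}
As in \cite{iPUC}, the \emph{testimonials} and the \emph{believers} of $\alpha$ at $u$ are
\[
\m T_u(\alpha)=\{r\in L_u: u,r\models\alpha^{\bullet}\},\qquad
\m B_u(\alpha)=\{r\in L_u: u,r\models\alpha^{\ast}\}.
\]
The schemas expressing their total order, which correspond to rules 35 and 39 of \cite{iPUC}, are
\begin{align*}
\mathrm{CONNEX}:&\quad(\alpha^{\bullet}\ra\beta^{\bullet})^{\circledast}\vee(\beta^{\bullet}\ra\alpha^{\bullet})^{\circledast},\\
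\mathrm{CONNEX}_{\m B}:&\quad(\alpha^{\ast}\ra\beta^{\ast})^{\circledast}\vee(\beta^{\ast}\ra\alpha^{\ast})^{\circledast}.
\end{align*}
\end{definition}

The first schema is Lewis' $(\beta\cp\alpha)\vee(\alpha\cp\beta)$. The set $\m T_u(\alpha)$ is upward closed in $L_u$, and $\m B_u(\alpha)$ is downward closed. Both grow along accessibility. The next lemma says that they can grow in any way.

\begin{lemma}\label{realization}
Let $K$ be a non-empty preorder and $L$ a non-empty linear order. For each atom $p$, let the sets $H_k(p)\subseteq L$ increase with $k\in K$. There is a product model with all scales equal to $L$, and with worlds $u_k$ such that:
\begin{itemize}
\item[--] $\m A(u_k)=\{u_{k'}:k'\ge k\}$;
\item[--] $\m T_{u_k}(p)=H_k(p)$ whenever $H_k(p)$ is upward closed;
\item[--] $\m B_{u_k}(p)=H_k(p)$ whenever $H_k(p)$ is downward closed.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\m D=L$, $N_0(d,r)=\{s:s\le r\}$ and $\m V(p)=\{(k,r):r\in H_k(p)\}$. Fix $d\in L$ and put $u_k=(k,d)$.
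\end{proof}

So CONNEX itself is valid over no non-empty scale. Take a state with two incomparable successors, give $p$ the value $L$ at one and $q$ the value $L$ at the other, and let all other values be empty. The double negation of CONNEX behaves differently.

\begin{theorem}\label{characteristic}
For a linear order $L$, the following are equivalent:
\begin{enumerate}
\item[(a)] $L$ is well-ordered;
\item[(b)] every instance of $\neg\neg\mathrm{CONNEX}$ is valid over $L$;
\item[(c)] $\neg\neg\alpha$ is valid over $L$ for every flat $\alpha$ that holds in all classical models.
\end{enumerate}
Moreover, every instance of $\neg\neg\mathrm{CONNEX}_{\m B}$ is valid over $L$ iff the reverse of $L$ is well-ordered. Hence both double negations are valid over $L$ iff $L$ is finite.
\end{theorem}

\begin{proof}
Suppose that $L$ is well-ordered. Then there is no infinite strictly increasing sequence of upward closed subsets of $L$. So, given finitely many sentences and a world $u$ with scale $L$, there is $v\in\m A(u)$ such that their sets of testimonials are constant on $\m A(v)$.

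Apply this to $\alpha$ and $\beta$. One of $\m T_v(\alpha)$ and $\m T_v(\beta)$ contains the other, so CONNEX holds at $v$. Apply it instead to the atoms of a flat sentence. By induction, that sentence has the same value at $v$ as in the classical model obtained by replacing $\Yright$ with the identity. Since $u$ was any world with scale $L$, both (b) and (c) follow.

Suppose that $L$ is not well-ordered. Then it has upward closed subsets $J_0\subsetneq J_1\subsetneq\cdots$. Use lemma \ref{realization} with $K=\omega$ and
\[
(H_n(p),H_n(q))=\begin{cases}(J_{n+1},J_n)&\text{for even }n,\\ (J_n,J_{n+1})&\text{for odd }n.\end{cases}
\]
Each inclusion between the testimonials of $p$ and of $q$ fails at arbitrarily late states. So the instance of CONNEX for $p$ and $q$ fails at every $u_n$, and its double negation fails too. This instance is flat and holds in all classical models. Thus (b) and (c) both fail.

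For believers, repeat the two arguments about CONNEX with downward closed sets.
\end{proof}

\section{Counting Neighbourhoods}

We now show that flat sentences can compare the lengths of two distant parts of a well-ordered scale. We work in an auxiliary language, a one-variable intuitionistic predicate logic with constant domain. It cannot mention the order, which enters only through one upward closed predicate. Encodings that use two variables, such as that of \cite{KKZ}, are therefore not available.

\begin{definition}
Take infinitely many \emph{ordinary} letters $X,Y,\ldots$ and one further letter $U$. \emph{Formulas} are built from the letters and $\bot$ by $\wedge,\vee,\ra$ and the unary operators $\forall,\exists$. A formula is \emph{closed} if all its letters are in the scope of $\forall$ or $\exists$.

Let $L$ be a non-empty linear order. An \emph{$L$-structure} is a preorder $K$ of states with, for each letter $X$, sets $X_k\subseteq L$ increasing with $k$. Each $U_k$ must be upward closed. We put $k,r\Vdash X$ iff $r\in X_k$. The connectives have their Kripke clauses with $r$ fixed. Finally, $k,r\Vdash\forall\varphi$ ($\exists\varphi$) iff $k,s\Vdash\varphi$ for every (some) $s\in L$.
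\end{definition}

Forcing is persistent, and for closed formulas it does not depend on $r$. The formula $\dec(X)=\forall(X\vee\neg X)$ is forced at $k$ iff $X$ is constant from $k$ on.

The next lemma combines Friedman's translation \cite{Friedman} with a coding of predicates by extra states, in the spirit of Kripke \cite{Kripke}.

\begin{lemma}\label{translation}
From a closed formula $\tau$ we can compute a flat sentence $\tau^{\dagger}$ such that:
\begin{enumerate}
\item[(a)] if $\tau^{\dagger}$ fails at a world with scale $L$, then $L\neq\emptyset$ and $\tau$ fails in some $L$-structure;
\item[(b)] if $\tau$ fails in some $L$-structure, then $\tau^{\dagger}$ fails in a product model with all scales equal to $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove nested quantifiers. For each subformula $\psi=\mathsf Q\varphi$ of $\tau$, with $\mathsf Q\in\{\forall,\exists\}$, take a new ordinary letter $F_\psi$. Let $\varphi^{\flat}$ be $\varphi$ with its maximal quantified subformulas replaced by their letters. Put
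\[
\sigma=\bigwedge_{\psi=\mathsf Q\varphi}\big((\exists F_\psi\ra\forall F_\psi)\wedge(\forall F_\psi\leftrightarrow\mathsf Q\varphi^{\flat})\big)\ \ra\ \forall\tau^{\flat}.
\]
Above a state that forces the antecedent, each $\varphi^{\flat}$ is equivalent to $\varphi$, by induction. Conversely, the antecedent holds in any structure once each $F_\psi$ is interpreted by $\psi$. So $\sigma$ fails in some $L$-structure iff $\tau$ does.

Now take distinct atoms $e$, $t$ and $p_X,q_X$ for the ordinary letters $X$. Define a translation that commutes with $\wedge,\vee,\ra$ by
\[
\bot^{\circ}=e^{\bullet},\qquad U^{\circ}=t^{\bullet}\vee e^{\bullet},\qquad X^{\circ}=(p_X^{\bullet}\ra q_X^{\bullet})\vee e^{\bullet},
\]
\[
(\forall\varphi)^{\circ}=(\varphi^{\circ})^{\circledast},\qquad(\exists\varphi)^{\circ}=(\varphi^{\circ})^{\circledcirc}.
\]
Let $\tau^{\dagger}=(e^{\bullet,\circledcirc}\ra e^{\bullet,\circledast})\ra\sigma^{\circ}$. This is a flat sentence.

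Consider a world $u$ with non-empty scale $L$ that satisfies $e^{\bullet,\circledcirc}\ra e^{\bullet,\circledast}$. For $v\in\m A(u)$, the set $\m T_v(e)$ is either $L$ or empty. If it is $L$, the translations of all subformulas of $\sigma$ hold at $v$, for every $r$.

The worlds $v\in\m A(u)$ with $\m T_v(e)=\emptyset$ form an $L$-structure $K(u)$, where $X_v=\{r:v,r\models X^{\circ}\}$ for every letter. Note that $U_v=\m T_v(t)$ is upward closed. By induction, a subformula of $\sigma$ is forced in $K(u)$ exactly where its translation is satisfied. In the case of an implication, the omitted worlds are harmless because they satisfy the translated consequent.

(a) If $\tau^{\dagger}$ fails at a world, some accessible world $u$ satisfies its antecedent and not $\sigma^{\circ}$. The scale is non-empty, since the consequent of $\sigma^{\circ}$ has the label $\circledast$. By the above, $u\in K(u)$ and $\sigma$ fails there.

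(b) Let $\sigma$ fail at the state $k_0$ of an $L$-structure $K$. For each $k\in K$, each ordinary letter $X$ and each $r\notin X_k$, add a maximal state $s(k,X,r)$. The old states below it are exactly those $k'\le k$.

At an old state put $H_k(t)=U_k$, and give every other atom the empty set. At $s(k,X,r)$ give $p_X$ the set $\{r':r'\ge r\}$, give $q_X$ the set $\{r':r'>r\}$, and give every other atom the set $L$. Apply lemma \ref{realization}.

For $k\in K$, the implication $p_X^{\bullet}\ra q_X^{\bullet}$ fails at $u_k,r$ iff there is a state $s(k',X,r)$ with $k'\ge k$. This happens iff $r\notin X_k$. Hence $u_{k_0}$ satisfies the antecedent of $\tau^{\dagger}$, and $K(u_{k_0})$ is a copy of the part of $K$ above $k_0$. So $\tau^{\dagger}$ fails at $u_{k_0}$.
\end{proof}

In the rest of this section, $L$ ranges over non-empty well-orders. A \emph{relation} $\rho(\bar P;\bar a)$ is a condition on $L$, on subsets $P_1,\ldots,P_l$ of $L$ and on points $a_1,\ldots,a_n$ of $L$.

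\begin{definition}
Let $\tau$ be closed, and assign subsets of $L$ to some ordinary letters, called \emph{parameters}. We say that $\tau$ \emph{accepts} the assignment if $\tau$ fails in some $L$-structure where each parameter has its assigned value at every state.

A formula $\tau$ with parameters $\bar P,X_1,\ldots,X_n$ is a \emph{test} for $\rho(\bar P;\bar a)$ if, for every $L$:
\begin{enumerate}
\item[(T1)] if $\tau$ accepts $(\bar P,X_1,\ldots,X_n)$ and $a_i\in X_i$ for all $i$, then $\rho(\bar P;\bar a)$;
\item[(T2)] if $\rho(\bar P;\bar a)$, then $\tau$ accepts $(\bar P,\{a_1\},\ldots,\{a_n\})$.
\end{enumerate}
\end{definition}

For $n=0$ this says that $\tau$ accepts $\bar P$ iff $\rho(\bar P)$. We may rename ordinary letters, identify parameters of the same kind and add unused parameters. We do so without further comment.

\begin{lemma}\label{tests}
The relations $a\in P$, $a\notin P$ and $a<b$ have tests. The relations with tests are effectively closed under conjunction, disjunction, both quantifiers over points, and the existential quantifier over sets.
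\end{lemma}

\begin{proof}
Let $X$ stand for $a$ and $Y$ for $b$. The three tests are
\[
\neg\forall(X\ra P),\qquad\neg\forall(X\ra\neg P),\qquad\neg\forall\big((X\ra\neg U)\wedge(Y\ra U)\big).
\]
The first accepts iff $X\subseteq P$, and the second iff $X\cap P=\emptyset$. The third accepts iff some upward closed set contains $Y$ and is disjoint from $X$. This gives (T1) and (T2).

A family of $L$-structures with the same constant parameters can be \emph{glued}. Take their disjoint union and add a least state, where the parameters have their values and all other letters are empty. By persistence, a formula that fails at $k,r$ in a member of the family fails at the new state and $r$.

Let $\tau_1,\tau_2$ be tests for $\rho_1,\rho_2$. The formula $\tau_1\wedge\tau_2$ accepts iff one of $\tau_1,\tau_2$ accepts, so it tests ``$\rho_1$ or $\rho_2$''. By gluing, $\tau_1\vee\tau_2$ accepts iff both accept, so it tests ``$\rho_1$ and $\rho_2$''.

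Let $\tau$ be a test for $\rho$. The formula $\dec(P)\ra\tau$, in which $P$ is no longer a parameter, accepts iff $\tau$ accepts for some value of $P$. So it tests $\exists P\,\rho$.

Finally, let $X$ be the parameter for a point $a$, and put $\xi=(X\wedge\dec(X))\ra\tau$. Then $\xi$ fails at $k,a$ iff there is $k'\ge k$ such that $a\in X_{k'}$, the letter $X$ is constant from $k'$ on, and $\tau$ fails at $k'$. Remove $X$ from the parameters. Then $\forall\xi$ accepts iff, for some $a$, $\tau$ accepts with a value of $X$ containing $a$. By gluing, $\exists\xi$ accepts iff this holds for every $a$. Hence $\forall\xi$ tests $\exists a\,\rho$, and $\exists\xi$ tests $\forall a\,\rho$.
\end{proof}

Lemma \ref{tests} provides neither equality nor the negation of $<$. We recover both in a quotient.

\begin{definition}
For $C\subseteq L$, a \emph{cell} is a maximal non-empty interval that is contained in $C$ or disjoint from $C$. The cell of $a$ is $[a]$, and the cells form a well-order $L/C$.

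A relation $\rho(\bar P;\bar a)$ is \emph{testable on cells} if there is a test for the following relation in $C,\bar P,\bar a$: every $P_i$ is a union of cells, and $\rho$ holds in $L/C$ of the corresponding sets of cells and of $[a_1],\ldots,[a_n]$.
\end{definition}

The order $L/C$ embeds in $L$. If $C$ consists of the points whose position is an even ordinal, every cell is a singleton and $L/C\cong L$.

\begin{lemma}\label{cells}
The relations testable on cells are effectively closed under the operations of lemma \ref{tests}. They include every first-order condition in $<$, $=$ and the sets $\bar P$.
\end{lemma}

\begin{proof}
Write $a\equiv b$ if both or neither of $a,b$ belong to $C$. This relation and its negation have tests. We have
\begin{align*}
[a]<[b]&\quad\text{iff}\quad a<b\ \wedge\ \big(a\not\equiv b\ \vee\ \exists c\,(a<c\wedge c<b\wedge c\not\equiv a)\big),\\
[a]\le[b]&\quad\text{iff}\quad\forall c\,(c<b\ \vee\ a<c\ \vee\ c\equiv a).
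\end{align*}
So $[a]<[b]$, $[a]=[b]$ and their negations have tests. The set $P$ is a union of cells iff $\forall a\forall b\,(a\notin P\vee b\in P\vee[a]\ne[b])$, so this relation has a test too. We conjoin it for each set parameter other than $C$. The closure properties now follow from lemma \ref{tests}. For a first-order condition, push the negations to the atoms.
\end{proof}

The main step compares two finite sets. We force each of them to impose on the states the pattern of the Rieger--Nishimura ladder \cite{Nishimura}, in which the point $n$ sees $n-2,n-3,\ldots,0$ but not $n-1$. Two such patterns with the same bottom must coincide.

\begin{lemma}\label{ladder}
The relation ``$I$ and $I'$ are finite, non-empty and of the same size'' is testable on cells.
\end{lemma}

\begin{proof}
A subset of a well-order is finite and non-empty iff it has a greatest element and each of its elements, except the least, has an immediate predecessor in it. This is a first-order condition.

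Suppose, then, that $I$ is a union of cells $I_0<\cdots<I_m$, and put $O=I_0$ and $G=I_m$. Use the same notation with primes for $I'$. We construct a formula $\tau$ with parameters $C,I,O,G,I',O',G'$ that accepts such an assignment iff $m=m'$. This suffices: we conjoin acceptance by $\tau$ with the first-order description of these assignments, and quantify $O,G,O',G'$ existentially.

\medskip\noindent\emph{The formula.} Put $I_{-1}=\emptyset$. For $0\le n\le m$, \emph{position $n$} is the pair of sets
\[
V^n=\bigcup_{j\ge n}I_j,\qquad D^n=I_{n-1}\cup\bigcup_{j>n}I_j.
\]
Being a position is a first-order condition on cells. By lemma \ref{cells}, there is a formula $\pi$ with parameters $C,I,V,D$ that accepts, for $I$ as above, iff $(V,D)$ is a position.

Take a new letter $Z$. Put $\varepsilon=\exists Z$ and $\kappa=\dec(V)\wedge\dec(D)$. Let $\Lambda$ be the conjunction of
\begin{align}
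&\forall(I\ra D)\ra\varepsilon,\label{f1}\\
&\forall\big((I\wedge(\kappa\ra D\vee\pi))\ra D\vee\varepsilon\big),\label{f2}\\
&\forall\big((I\wedge(\kappa\ra V\vee D\vee\pi))\ra V\vee D\vee\varepsilon\big),\label{f3}\\
&\forall\big((I\wedge(V\ra D\vee\varepsilon))\ra D\vee\varepsilon\big),\label{f4}
\end{align}
where $\vee$ binds more strongly than $\ra$. Let $\zeta=\forall(I\ra O\vee D)\vee\varepsilon$. Form $\pi',\Lambda',\zeta'$ in the same way from $I',O',V',D'$, keeping $C$ and $Z$. The letters of $\pi$ and $\pi'$ other than their parameters are chosen different from all letters named in this proof. Define
\[
\tau=\big(\Lambda\wedge\Lambda'\wedge(\zeta\leftrightarrow\zeta')\big)\ \ra\ \big(\varepsilon\vee\exists(G\wedge D)\vee\exists(G'\wedge D')\big).
\]

\medskip\noindent\emph{If $\tau$ accepts, then $m=m'$.} Take a state $k_0$ that forces the antecedent and not the consequent. Call a state $k\ge k_0$ \emph{open} if it does not force $\varepsilon$. For open $k$, formula \eqref{f1} gives $I\not\subseteq D_k$. Let $h(k)$ be the greatest $n$ with $I_n\not\subseteq D_k$. We claim that, for $n=h(k)$,
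\begin{equation}\label{invariant}
V_k\subseteq V^n\qquad\text{and}\qquad I_{n-1}\subseteq D_k\subseteq D^n.
\end{equation}
Note first that $D_k\subseteq D^j$ implies $j\le n$, because $I_j$ is disjoint from $D^j$.

Choose $r\in I_n\setminus D_k$. By \eqref{f2}, there is $k'\ge k$ that forces $\kappa$, does not force $\pi$, and has $r\notin D_{k'}$. The part of the structure above $k'$ shows that $\pi$ accepts $(V_{k'},D_{k'})$. So this pair is a position $j$, and $j\le n$. From $r\notin D^j$ we get $j\ge n$. Hence $V_k\subseteq V^n$ and $D_k\subseteq D^n$.

Suppose there were $r\in I_{n-1}\setminus D_k$. Then $r\notin V_k$, by what we have just proved. In the same way, \eqref{f3} would give a position $j\le n$ with $r\notin V^j\cup D^j$. But $V^j\cup D^j$ contains every $I_i$ with $i\ge j-1$, and so contains $I_{n-1}$. This proves \eqref{invariant}.

For open $k$ we obtain three properties.
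\begin{enumerate}
\item[(A)] No open $k'\ge k$ has $h(k')=h(k)-1$. Indeed, $I_{h(k)-1}\subseteq D_k\subseteq D_{k'}$.
\item[(B)] If $0\le j\le h(k)-2$, some open $k'\ge k$ has $h(k')=j$. To see this, take $r\in I_j$. By \eqref{invariant}, $r\notin D_k$. By \eqref{f4}, there is an open $k'\ge k$ with $r\in V_{k'}\setminus D_{k'}$. From $r\notin D_{k'}$ we get $h(k')\ge j$. From $r\in V_{k'}\subseteq V^{h(k')}$ we get $h(k')\le j$.
\item[(C)] $h(k)=0$ iff $k$ forces $\zeta$. Both sides say that $I\setminus O\subseteq D_k$.
\end{enumerate}
The primed formulas give a function $h'$ on the same open states, with the same properties. By (C) and $\zeta\leftrightarrow\zeta'$, the functions $h$ and $h'$ vanish at the same states.

Suppose that $h\ne h'$. Among the open states where they differ, choose $k$ with $n=\min(h(k),h'(k))$ least. By symmetry, assume $n=h(k)<h'(k)$. Then $n\ge1$. By (B) for $h'$, there is an open $k'\ge k$ with $h'(k')=n-1$. By minimality, $h(k')=n-1$ too. This contradicts (A), so $h=h'$.

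The state $k_0$ is open and has $G\cap D_{k_0}=G'\cap D'_{k_0}=\emptyset$. Therefore $m=h(k_0)=h'(k_0)=m'$.

\medskip\noindent\emph{If $m=m'$, then $\tau$ accepts.} Take states $s_0,\ldots,s_m$, with $s_n\le s_j$ iff $j=n$ or $j\le n-2$. At $s_n$, put both $(V,D)$ and $(V',D')$ in position $n$, and let all other letters except the parameters of $\tau$ be empty. For $j\le n-2$ we have $V^n\subseteq V^j$ and $D^n\subseteq D^j$, so the letters increase.

Above each $s_n$, and the states below it, attach a structure in which $\pi$ fails and one in which $\pi'$ fails. In both, let $V,D,V',D'$ keep their values from $s_n$ at every state, and let $Z=L$. Such structures exist because $\pi$ and $\pi'$ accept positions. The attached states force $\varepsilon$, so they force the antecedent of $\tau$. It remains to inspect the implications at each $s_n$.
\begin{itemize}
\item[--] The premise of \eqref{f1} fails, since $I_n$ is disjoint from $D^n$.
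\item[--] The premise of \eqref{f2} fails at each $r\notin D^n$, and that of \eqref{f3} fails at each $r\notin V^n\cup D^n$. The structure attached to $s_n$ for $\pi$ shows both.
\item[--] If $r\in I_j\setminus D^n$, then $s_n\le s_j$ and $r\in V^j\setminus D^j$. So the premise of \eqref{f4} fails at $r$. It also fails outside $I$.
\item[--] Each of $\zeta$ and $\zeta'$ holds iff $n=0$.
\end{itemize}
The same applies to $\Lambda'$. So the antecedent of $\tau$ holds at all states, while its consequent fails at $s_m$.
\end{proof}

In a well-order, let $E(a,b,c,d)$ say that the closed intervals $[a,b]$ and $[c,d]$ are finite, non-empty and of the same size.

\begin{lemma}\label{monadic}
Let $\Psi=\exists\bar P\,\psi$, where the $\bar P$ range over sets and $\psi$ is a first-order sentence in $<$, $=$, $E$ and $\bar P$. From $\Psi$ we can compute a flat sentence $\alpha_\Psi$ such that:
\begin{enumerate}
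\item[(a)] if $\alpha_\Psi$ fails at a world with a well-ordered scale, then $\Psi$ holds in some non-empty well-order that embeds in that scale;
\item[(b)] if $\Psi$ holds in a non-empty well-order $L$, then $\alpha_\Psi$ fails in a product model with all scales equal to $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By lemmas \ref{cells} and \ref{ladder}, $E$ is testable on cells: quantify existentially over sets equal to the two intervals. Its negation is also testable on cells. Indeed, $E$ fails iff one interval is empty or infinite, or one has the same finite size as a non-empty proper subset of the other.

Pushing negations to the atoms, we see that $\Psi$ is testable on cells. Now quantify $C$ existentially. We get a closed formula $\tau$ that fails in some $L$-structure iff $\Psi$ holds in $L/C$ for some $C$. Take $\alpha_\Psi=\tau^{\dagger}$ and apply lemma \ref{translation}.
\end{proof}

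\section{iPUC Expressiveness and Incompleteness}

In this section the classes $\Sigma^1_n$, $\Pi^1_n$ and $\Delta^1_n$ are lightface, and completeness refers to many-one reductions. Linear orders of $\omega$ have field $\omega$ and are coded by subsets of $\omega$.

\begin{theorem}\label{expressiveness}
From an index of a $\Sigma^1_1$ set $S$ of linear orders of $\omega$, we can compute a flat sentence $\alpha_S$ with the following property. For every well-order $L$, the sentence $\alpha_S$ is valid over $L$ iff no member of $S$ embeds in $L$. If some member embeds, $\alpha_S$ fails in a product model with all scales equal to $L$.
\end{theorem}

\begin{proof}
By lemma \ref{monadic}, it suffices to write a sentence $\Psi$ that holds in a non-empty well-order $L$ iff some member of $S$ embeds in $L$.

First, $\Psi$ says that $L$ is infinite. The set of the first $\omega$ points is first-order definable, and we identify it with $\omega$. On it, $a+b=c$ iff $E(0,a,b,c)$.

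We obtain multiplication from the squares, as in Putnam \cite{Putnam}; see also Halpern \cite{Halpern}. The squares form the unique unbounded $Q\subseteq\omega$ that begins with $0,1$ and in which consecutive members $x<y<z$ satisfy $x+z=2y+2$. Then $y=x^2$ iff $y\in Q$ and the next member of $Q$ is $y+2x+1$. Also, $z=xy$ iff $(x+y)^2=x^2+y^2+2z$. So, after an existential quantifier for $Q$, every arithmetical statement about subsets of $\omega$ is first-order. With two more existential set quantifiers, $\Psi$ chooses an order $\prec$ and a witness that it belongs to $S$.

It remains to say that $\prec$ embeds in $L$. Given $M\subseteq L$, say that $x$ \emph{carries} $n\in\omega$ if $x\in M$ and there is a next member $y$ of $M$, with $E(x,y,0,n+1)$. The sentence $\Psi$ asserts that there are $M\subseteq L$ and $m\in\omega$ such that:
\begin{enumerate}
\item[(i)] every $n$ with at least $m$ numbers $\prec$-above it is carried by some point;
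\item[(ii)] if $x$ carries $n$, $x'$ carries $n'$ and $n\prec n'$, then $x<x'$;
\item[(iii)] either $m=0$, or there are $x,y$ above all members of $M$ with $E(x,y,1,m)$.
\end{enumerate}

Suppose that these conditions hold. Send each number covered by (i) to a point that carries it. The other numbers form a final segment of $\prec$ with at most $m$ elements. Send them, in order, into the interval $[x,y]$ of (iii). By (ii), this is an embedding.

Conversely, suppose that $\prec$ embeds in $L$, and regard $L$ as an ordinal. Then $\prec$ is a well-order of type $\lambda+m\le L$, with $\lambda$ a limit ordinal and $m$ finite. For $\xi<\lambda$, let $n_\xi$ be its $\xi$-th element and put
\[
x_\xi=\sum_{\eta<\xi}(n_\eta+1).
\]
The summands are finite and positive. So $x_\xi=\xi$ at limit ordinals, and every $x_\xi$ is below $\lambda$. For $M=\{x_\xi:\xi<\lambda\}$, the point $x_\xi$ carries exactly $n_\xi$. This gives (i) and (ii). If $m>0$, the points $\lambda$ and $\lambda+(m-1)$ give (iii).
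\end{proof}

\begin{corollary}
For each infinite recursive ordinal $\lambda$, there is a flat sentence that is valid over a well-order $L$ iff the type of $L$ is less than $\lambda$.
\end{corollary}

\begin{proof}
Let $S$ consist of one recursive order of type $\lambda$.
\end{proof}

We turn to the upper bounds. For any sentence $\alpha$, let $S(\alpha)$ be the set of linear orders $z$ of $\omega$ such that $\alpha$ fails in a model whose scales all embed in $z$.

\begin{lemma}\label{upper}
The set $S(\alpha)$ is $\Sigma^1_1$, uniformly in $\alpha$. The sentence $\alpha$ fails in a model satisfying the Limit Assumption iff $S(\alpha)$ contains a well-order.
\end{lemma}

\begin{proof}
Regard a model as a first-order structure with one sort for worlds and one for points of scales. Its relations are $u\Yright v$, $u\in\m V(p)$, $v\in N(u,r)$ and ``$r\le s$ in $L_u$''. Definition \ref{model} and the failure of $\alpha$ are first-order conditions, the latter computable from $\alpha$.

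So every countermodel has a countable elementary substructure that is a countermodel. Its scales are suborders of the original scales. Thus $z\in S(\alpha)$ iff some subset of $\omega$ codes a countable countermodel together with embeddings of its scales in $z$. This is a $\Sigma^1_1$ condition. For the last claim, note that countably many countable well-orders embed in a single well-order of $\omega$.
\end{proof}

The same first-order description shows that the sentences valid in all models are recursively enumerable.

\begin{theorem}\label{ranks}
An infinite ordinal is the rank of a sentence iff it is the least type of a well-ordered member of some $\Sigma^1_1$ set of linear orders of $\omega$. The sentence can always be taken flat.
\end{theorem}

\begin{proof}
Let $\alpha$ have infinite rank $\lambda$. By lemma \ref{upper}, $\lambda$ is countable. A well-order of $\omega$ belongs to $S(\alpha)$ iff its type is at least $\lambda$, so $S(\alpha)$ is the required set. Conversely, if $\lambda$ is the least type of a well-ordered member of $S$, then $\alpha_S$ has rank $\lambda$ by theorem \ref{expressiveness}.
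\end{proof}

The ordinal $\delta^1_2$ is the supremum of the types of the $\Delta^1_2$ well-orders of $\omega$. We use two standard facts \cite[Sections 4A and 4E]{Moschovakis}.
\begin{itemize}
\item[--] \emph{Normal form.} For each $\Sigma^1_2$ set $Y\subseteq\omega$ there are linear orders $\prec_{i,A}$ of $\omega$, uniformly recursive in $i\in\omega$ and $A\subseteq\omega$, such that $i\in Y$ iff $\prec_{i,A}$ is a well-order for some $A$.
\item[--] \emph{Basis theorem.} Every non-empty $\Sigma^1_2$ family of subsets of $\omega$ has a $\Delta^1_2$ member.
\end{itemize}

\begin{theorem}\label{complexity}
For the models of definition \ref{model}:
\begin{enumerate}
\item[(a)] validity under the Limit Assumption is $\Pi^1_2$-complete;
\item[(b)] for each infinite recursive ordinal $\lambda$, validity in the models whose scales are well-orders of type at most $\lambda$ is $\Pi^1_1$-complete;
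\item[(c)] the supremum of the ranks of sentences is $\delta^1_2$.
\end{enumerate}
The three statements remain true if we admit only flat sentences, only product models, or both.
\end{theorem}

\begin{proof}
(a) By lemma \ref{upper}, $\alpha$ is not valid iff $S(\alpha)$ contains a well-order. This is a $\Sigma^1_2$ condition. For hardness, take a $\Sigma^1_2$ set $Y$ in normal form. The sets $S_i=\{\prec_{i,A}:A\subseteq\omega\}$ are uniformly $\Sigma^1_1$. By theorem \ref{expressiveness}, $\alpha_{S_i}$ fails under the Limit Assumption iff $S_i$ contains a well-order, that is, iff $i\in Y$.

(b) Fix a recursive order $z$ of $\omega$ of type $\lambda$. Then $\alpha$ is not valid iff $z\in S(\alpha)$, which is a $\Sigma^1_1$ condition. For hardness, take a $\Sigma^1_1$ set $Y$. Let $S_i$ consist of the usual order of $\omega$ if $i\in Y$, and let it be empty otherwise. These sets are uniformly $\Sigma^1_1$. By theorem \ref{expressiveness}, $\alpha_{S_i}$ fails in one of the given models iff $i\in Y$.

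(c) If $\alpha$ has a rank, the well-orders in $S(\alpha)$ form a non-empty $\Sigma^1_2$ family. By the basis theorem one of them is $\Delta^1_2$, so the rank is at most $\delta^1_2$.

Suppose that the supremum of the ranks were smaller than $\delta^1_2$. Then the type of some $\Delta^1_2$ well-order $z$ would bound all ranks. A sentence $\alpha$ would be valid under the Limit Assumption iff
\[
\exists x\,(x=z\ \wedge\ x\notin S(\alpha)).
\]
The condition $x=z$ is $\Delta^1_2$, so validity would be $\Sigma^1_2$. This contradicts (a).

The lower bounds use only flat sentences, refuted in product models. Lemma \ref{upper} holds for product models by the same proof, with separate sorts for $K$ and $\m D$. This gives the last assertion.
\end{proof}

\section*{Conclusions}

In classical and static models, finitely many neighbourhoods suffice to refute any refutable sentence, and the Limit Assumption adds nothing. Once testimonials may grow, the assumption is expressed by $\neg\neg\mathrm{CONNEX}$. It then takes the logic from recursively enumerable to $\Pi^1_2$-complete. In particular, the characteristic axiom does not axiomatize it, and neither does any effective system. Some flat sentences are valid over every well-order of recursive type and still fail over a larger countable well-order.

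The axiom $\neg\neg\mathrm{CONNEX}$ needs only Lewis' connective $\cp$. The lower bounds, however, use implications nested under a single neighbourhood label, which the PUC language permits. We leave open whether they hold with $\cp$ alone, and what happens if new neighbourhoods may also appear as knowledge grows.

\end{document}
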